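# Nested Mini-Batches in Subsampled Gauss-Newton Methods: A Sharp 9/8 Bound, and Divergence under Levenberg-Marquardt Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

The fully stochastic Gauss-Newton method of Ren and Goldfarb estimates the gradient from $N_1$ samples, reuses $N_2$ of them for the curvature, and adapts its damping by a Levenberg-Marquardt rule. We ask what this partial reuse does to the iterates on linear least-squares problems. With fixed damping, the worst-case ratio of the limiting loss to the optimal loss is exactly $1+r^2/(4(1-r))$, where $r\le N_2/N_1$ measures the overlap. For $N_1=2N_2$ this is at most $9/8$, whatever the data, the damping and the batch size. The guarantee degrades gradually if the damping varies slowly or within a limited range. The Levenberg-Marquardt rule itself can destroy it. For every $N_2<N_1$ and every setting of that rule, we construct a consistent problem on which the expected loss grows exponentially for all sufficiently small learning rates.

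## 1 Introduction

Stochastic second-order methods for training neural networks (NNs) need two estimates at each iteration: a gradient and a curvature matrix. Curvature costs more per sample, so it is often computed on a subset of the gradient mini-batch [2, 3]. The resulting matrix is usually singular. A multiple of the identity is therefore added, and its size is commonly controlled by a Levenberg-Marquardt (LM) rule [4].

Ren and Goldfarb [1] showed how to compute such steps exactly and cheaply. Their convergence theorem concerns a variant that uses the full gradient and rejects poor steps. Their experiments use the fully stochastic method, always with a curvature batch equal to half of the gradient batch. The two estimates are then neither independent nor based on the same data. We ask how much accuracy this nesting costs, and whether it is compatible with adaptive damping.

### 1.1 Our Contributions

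We first prove a descent inequality for nested mini-batches that holds for any network. For linear least squares it shows that, with fixed damping and a small learning rate, the loss approaches a factor of optimal that depends only on the overlap (Theorem 1). The factor is at most $9/8$ when $N_1\ge 2N_2$, and it is optimal for all batch sizes (Theorem 2). Theorem 1 also covers the LM rule when that rule is slow compared with the learning rate.

We then show that some such restriction is necessary. The Gauss-Newton version of Algorithm 1 of [1], with its published batch sizes and damping constants, can diverge on a strongly convex quadratic whose samples all share a minimizer (Theorem 3). On the same problem, convergence is restored by freezing the damping at any value, by taking $N_2=N_1$, or by using the full gradient.

### 1.2 Closely Related Work

Standard analyses of subsampled Newton methods use independent batches, or batches large enough to give accurate estimates [5, 6]. The recent Gauss-Newton analysis in [7, Appendix D.3] assumes independent batches and fixed damping. The analysis in [8] uses one shared batch and a lower bound on the product of batch size and damping.

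With one shared batch, the method reduces on linear problems to damped block Kaczmarz. Chung et al. [9] identified the limit of its mean, and Goldshlager, Hu and Lin [10] improved the bounds on its bias. Those bounds depend on the damping and the data, and [10] shows that the bias is unbounded without damping. The same authors remove the bias by volume sampling in [11]. Our bound keeps uniform sampling and involves neither the damping nor the data.

Two ideas in our counterexample are known. Switching among stable linear systems can be unstable [12], and a multiplicative step-size rule can be compared with a random walk [13]. Here the switching is produced by the LM rule, and it is harmful only because the batches are nested.

## 2 Background

### 2.1 The subsampled Gauss-Newton method

For $i=1,\dots,N$, let $z_i(\theta)=\hat y_i(\theta)-y_i$ be the residual vector of sample $i$, with Jacobian $J_i$. Put
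$$f_i=\tfrac12\|z_i\|^2,\qquad g_i=J_i^\top z_i,\qquad B_i=J_i^\top J_i .$$
A subscript $S$ denotes the average over $i\in S$, and $f,g,B$ are the averages over all samples.

Let $1\le N_2<N_1\le N$. The parameters are a learning rate $\alpha$, a floor $\tau>0$, a threshold $\epsilon\in(0,\frac12)$, boost and drop factors $b>1>d>0$, and an initial value $\ell_0>0$.

**Algorithm 1** (from [1]). For $t=0,1,\dots$:

1. Draw a uniform $N_1$-subset $S_1$ of the samples and a uniform $N_2$-subset $S_2\subset S_1$.
2. With $\lambda_t=\ell_t+\tau$ and $R=(B_{S_2}+\lambda_tI)^{-1}$, compute $p_t=-Rg_{S_1}$.
3. Compute
$$\rho_t=\frac{f_{S_1}(\theta_t)-f_{S_1}(\theta_t+p_t)}{-g_{S_1}^\top p_t-\frac12p_t^\top B_{S_2}p_t}.$$
Set $\ell_{t+1}=b\ell_t$ if $\rho_t<\epsilon$, and $\ell_{t+1}=d\ell_t$ if $\rho_t>1-\epsilon$. Otherwise, or if $p_t=0$, set $\ell_{t+1}=\ell_t$.
4. Set $\theta_{t+1}=\theta_t+\alpha p_t$.

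The experiments in [1] have $N_1=2N_2$, $b=1.01$, $d=0.99$, $\epsilon=1/4$ and $\tau=0.001$. The natural gradient (NG) version allows arbitrary losses $f_i$ and replaces $B_i$ by $\nabla f_i\nabla f_i^\top$.

### 2.2 Mini-batch overlap

Given $S_2$, the set $S_1\setminus S_2$ is a uniform subset of the remaining samples, whose average gradient is $(Ng-N_2g_{S_2})/(N-N_2)$. Therefore
$$\mathbb E[g_{S_1}\mid S_2]=rg_{S_2}+(1-r)g,\qquad r=\frac{N_2(N-N_1)}{N_1(N-N_2)}<\frac{N_2}{N_1}. \tag{1}$$
The same identity holds for $B_{S_1}$. We write
$$\gamma=\frac{r^2}{4(1-r)},\qquad \kappa=\frac{2-r}{1-r}.$$
If $N_1\ge2N_2$, then $\gamma\le1/8$.

## 3 Main Tool: a descent inequality for $p_t$

Because $R$ and $g_{S_1}$ are dependent, the mean step need not decrease $f$. We instead combine $f$ with a squared distance. Let
$$m(s)=\frac1{2N}\sum_{i=1}^N\|z_i+J_is\|^2$$
be the full-data Gauss-Newton model at $\theta$.

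**Lemma 1.** *For any network, any $\theta$, any $\lambda>0$ and any vector $e$,*
$$-\mathbb E\big[(g+\kappa\lambda e)^\top p\big]\ \ge\ 2\big[f(\theta)-(1+\gamma)\,m(-e)\big].$$

*Proof.* Put $k=2-r$ and
$$w=rg_{S_2}+(1-r)g,\qquad w'=(1-r)g-kB_{S_2}e .$$
By (1), $\mathbb E[p\mid S_2]=-Rw$ and $\mathbb Ew=g$. Since $\lambda Re=e-RB_{S_2}e$, the left side multiplied by $1-r$ equals
$$k\,e^\top g+\mathbb E[w'^\top Rw].$$

As $R\succ0$, we have $w'^\top Rw\ge-\frac14(w-w')^\top R(w-w')$. Moreover,
$$w-w'=\frac1{N_2}\sum_{i\in S_2}J_i^\top(rz_i+kJ_ie).$$
Every matrix $X$ satisfies $X(X^\top X+\lambda I)^{-1}X^\top\preceq I$. Taking for $X$ the stack of the $J_i/\sqrt{N_2}$, $i\in S_2$, gives
$$(w-w')^\top R(w-w')\le\frac1{N_2}\sum_{i\in S_2}\|rz_i+kJ_ie\|^2 .$$

Thus $4(1-r)$ times the left side is at least the average over all $i$ of
$$4k\,z_i^\top J_ie-\|rz_i+kJ_ie\|^2=4(1-r)\|z_i\|^2-k^2\|z_i-J_ie\|^2 .$$
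Since $k^2/(4(1-r))=1+\gamma$, the lemma follows. ∎

This already restricts the points at which either method can stall on a nonlinear network.

**Corollary 1.** *Suppose $\mathbb Ep=0$ at $\theta$ for some $\lambda>0$. For the Gauss-Newton method, $f(\theta)\le(1+\gamma)\min_sm(s)$. For the NG method, with $F=\frac1N\sum_i\nabla f_i\nabla f_i^\top$,*
$$\nabla f^\top F^{+}\nabla f\le \frac{\gamma}{1+\gamma}=\Big(\frac r{2-r}\Big)^2 .$$

*Proof.* For the first claim, optimize over $e$ in Lemma 1. The NG step is the Gauss-Newton step for $J_i=\nabla f_i^\top$ and $z_i=1$. For these data, $m(0)=\frac12$ and $\min m=\frac12(1-\nabla f^\top F^+\nabla f)$. ∎

## 4 Convergence

**Assumption 1.** The model is linear: $z_i=J_i\theta-y_i$, with $B\neq0$.

Let $\beta=\max_i\|B_i\|$ and let $\mu$ be the smallest positive eigenvalue of $B$. Let $\theta^*$ be the minimizer nearest to $\theta_0$, and put $f^*=f(\theta^*)$ and $\Delta_t=f(\theta_t)-f^*$.

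In this section, step 3 of Algorithm 1 may be replaced by any rule with the following property.

**Assumption 2.** $\lambda_t$ is determined by iterations $0,\dots,t-1$, and $\tau\le\lambda_t\le\Lambda$.

**Lemma 2.** *Under Assumption 1, if $p_t\ne0$ then*
$$1-\rho_t=\frac{p_t^\top(B_{S_1}-B_{S_2})p_t}{p_t^\top(B_{S_2}+2\lambda_tI)p_t}. \tag{2}$$
*The LM rule satisfies $\ell_t\le\max(\ell_0,b\beta)$ and $\lambda_{t+1}\le b\lambda_t$. In particular, it satisfies Assumption 2.*

*Proof.* The predicted reduction is $\frac12p_t^\top(B_{S_2}+2\lambda_tI)p_t$. It exceeds the actual reduction by $\frac12p_t^\top(B_{S_1}-B_{S_2})p_t$, which gives (2). Hence $1-\rho_t\le\beta/(2\lambda_t)$. A boost requires $1-\rho_t>\frac12$, and so $\ell_t<\beta$. ∎

### 4.1 The upper bound

Define
$$q=\frac{\Lambda-\tau}{\Lambda+\tau},\qquad \chi=1+\frac{\kappa\Lambda}\mu,\qquad D=\frac{\beta^2}{2\tau^2}+\frac{\kappa\beta}\tau .$$

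**Theorem 1.** *Let Assumptions 1 and 2 hold, and define $\omega$ in either of two ways:*

*(a) $\omega=(1+\gamma)q^2$;*

*(b) $\omega=(b-1)\chi/(2\alpha)$, provided that $\lambda_{t+1}\le b\lambda_t$ for all $t$.*

*If $\delta=1-\omega-\alpha D>0$, then*
$$\frac1T\sum_{t<T}\mathbb E\Delta_t\le\frac1\delta\left[(\gamma+\alpha D)f^*+\frac{\Delta_0+\frac12\kappa\Lambda\|\theta_0-\theta^*\|^2}{2\alpha T}\right].$$
*If also $f^*=0$, then $\mathbb Ef(\theta_t)\to0$ linearly, with factor $1-2\alpha\delta/\chi$.*

*Proof.* For $0<c\le\Lambda$, let
$$V_c(\theta)=f(\theta)-f^*+\tfrac12\kappa c\|\theta-\theta^*\|^2 .$$
The range of $B$ contains $g_{S_1}$ and is invariant under $R$, so it contains $\theta_t-\theta^*$. Hence $\Delta_t\le V_c(\theta_t)\le\chi\Delta_t$.

Apply Lemma 1 with $e=(c/\lambda_t)(\theta_t-\theta^*)$. Then $g+\kappa\lambda_te=\nabla V_c(\theta_t)$ and $m(-e)=f^*+(1-c/\lambda_t)^2\Delta_t$. We also have $\|p_t\|^2\le2\beta f_{S_1}(\theta_t)/\lambda_t^2$ and $\nabla^2V_c\preceq(\beta+\kappa c)I$. Writing $\mathbb E_t$ for expectation given the past, we obtain for $c\le2\lambda_t$
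$$\mathbb E_tV_c(\theta_{t+1})\le V_c(\theta_t)-2\alpha\Big[\big(1-(1+\gamma)(1-c/\lambda_t)^2\big)\Delta_t-\gamma f^*\Big]+2\alpha^2Df(\theta_t). \tag{3}$$

In case (a), take $c=2\tau\Lambda/(\tau+\Lambda)$ and $U_t=V_c(\theta_t)$. Then $c\le2\lambda_t$ and $|1-c/\lambda_t|\le q$.

In case (b), take $c=\lambda_t$ and $U_t=V_{\lambda_t}(\theta_t)/b$. Then $U_{t+1}\le V_{\lambda_t}(\theta_{t+1})$ and $V_{\lambda_t}(\theta_t)\le U_t+(b-1)\chi\Delta_t$.

In both cases (3) gives
$$\mathbb E_tU_{t+1}\le U_t-2\alpha\big[\delta\Delta_t-(\gamma+\alpha D)f^*\big].$$
Summing proves the first claim. The second follows from $\Delta_t/b\le U_t\le\chi\Delta_t$. ∎

For fixed damping, $q=0$. Choosing $\alpha=T^{-1/2}$ then bounds the average expected loss by
$$(1+\gamma)f^*+O(T^{-1/2}).$$
If $N_1\ge2N_2$, case (a) allows *any* damping rule with $\Lambda/\tau<17+12\sqrt2\approx33.97$, and the limiting ratio is at most $1+1/(8-9q^2)$. By case (b), the LM rule also attains the ratio $1+\gamma$ in the limit where $\alpha$ and $(b-1)/\alpha$ both tend to zero.

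### 4.2 The constant is optimal

Fix $\lambda$ and let $W=\mathbb ER$. The mean step $\mathbb Ep$ is affine in $\theta$, with linear part $-\Phi_\lambda$. By (1),
$$\Phi_\lambda=\mathbb E[RB_{S_1}]=r(I-\lambda W)+(1-r)WB=W\big[r(W^{-1}-\lambda I)+(1-r)B\big]. \tag{4}$$
If $B\succ0$, both factors on the right are positive definite, because $W\preceq I/\lambda$. So $\Phi_\lambda$ has positive eigenvalues. For small $\alpha$, the mean $\mathbb E\theta_t$ therefore converges to the unique zero $\theta_\lambda$ of $\mathbb Ep$.

**Theorem 2.** *For all $N_2<N_1\le N$, every fixed damping $\lambda>0$ and every $\eta>0$, there is a linear problem with $f^*>0$ such that*
$$\liminf_{t\to\infty}\mathbb Ef(\theta_t)\ge(1+\gamma-\eta)f^*$$
*for all $\theta_0$ and all sufficiently small $\alpha$.*

*Proof.* Multiplying all $f_i$ by a large constant is equivalent to making $\lambda$ small. By Jensen's inequality, it suffices to find a problem with $B\succ0$ and $f(\theta_\lambda)/f^*\to1+\gamma$ as $\lambda\to0$.

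Let $\theta=(x,v)$ range over the Euclidean space $\mathbb R\times\{v\in\mathbb R^N:\sum_iv_i=0\}$. With $a=1-r$, take
$$f_i=\tfrac a2x^2+\tfrac12(x+v_i-1)^2 .$$
By uniqueness and permutation symmetry, $\theta_\lambda=(x_\lambda,0)$.

Let $u_0$ and $u_i$ be the gradients of $x$ and $x+v_i$. At the point $(x,0)$,
$$B_{S_2}=au_0u_0^\top+\frac1{N_2}\sum_{i\in S_2}u_iu_i^\top,\qquad w:=\mathbb E[g_{S_1}\mid S_2]=a(2x-1)u_0+\frac{r(x-1)}{N_2}\sum_{i\in S_2}u_i .$$
As $\lambda\to0$, $Rw$ tends to a solution $s$ of $B_{S_2}s=w$. The vectors $u_0$ and $u_i$, $i\in S_2$, are linearly independent because $N_2<N$. Comparing coefficients of $u_0$ gives $u_0^\top s=2x-1$.

The $x$-component of $\mathbb Ep$ is thus an affine function of $x$ tending to $1-2x$, so $x_\lambda\to\frac12$. Finally, $f(\frac12,0)=(1+a)/8$ and $f^*=a/(2+2a)$. Their ratio is $(1+a)^2/(4a)=1+\gamma$. ∎

## 5 Divergence

We now keep $b$ and $d$ fixed and let the learning rate be small.

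**Theorem 3.** *Fix any $N_1>N_2\ge1$ and any admissible $b,d,\epsilon,\tau,\ell_0$. There are a linear problem with $B\succ0$, $\theta^*=0$ and $f^*=0$, a cone $\mathcal K$ with nonempty interior, and constants $c_0,\alpha_0>0$, such that Algorithm 1 started at any $\theta_0\in\mathcal K$ has the following properties.*

*(i) For every $\alpha\le\alpha_0$ and every $t$, $\ \mathbb Ef(\theta_t)\ge c_0e^{c_0\alpha t}f(\theta_0)$.*

*(ii) For every $s>0$, the probability that $f(\theta_t)\ge c_0e^{c_0\alpha t}f(\theta_0)$ for all $t\le s/\alpha$ tends to $1$ as $\alpha\to0$.*

*(iii) For every $\eta>0$, there is a non-increasing schedule with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ under which $f(\theta_t)\to\infty$ with probability at least $1-\eta$.*

We arrange that $\log\ell_t$ behaves like a random walk over a wide interval. For small $\alpha$, the iterates then follow an average of the matrices $\Phi_\lambda$. Each $\Phi_\lambda$ is stable by (4), but this average is not.

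### 5.1 The data set

Scaling all $f_i$, $\tau$ and $\ell_0$ by one factor leaves the iterates unchanged, so we assume $\tau=1$. Let $\theta=(x,v)$ with $v=(v_1,\dots,v_{n_0})$ and $x,v_j\in\mathbb R^2$. For a large parameter $M$, define
$$2f_i(\theta)=x_1^2+(x_1+x_2)^2+Q_i(\theta).$$
There are three kinds of samples:

- two *stiff* samples, with $Q_i=(2x_1-Mx_2)^2$ and $Q_i=(x_1+2Mx_2)^2$;
- for each $j\le n_0$, a pair of twin *triggers*, with $Q_i=\|x+Mv_j\|^2$ and $Q_i=\|x-Mv_j\|^2$;
- $N-2n_0-2$ *plain* samples, with $Q_i=0$.

This is a consistent linear least-squares problem with at most four outputs per sample, and $B\succ0$.

Consider two events that depend only on the batches:

- $\mathcal D$: every sample in $S_1\setminus S_2$ is plain.
- $\mathcal U$: $S_1$ contains no stiff sample, and $S_1\setminus S_2$ contains a trigger whose twin is not in $S_1$.

If $N\to\infty$ with $2n_0/N\to\pi\in(0,1)$, then $\mathbb P(\mathcal U)$ and $1-\mathbb P(\mathcal D)$ both tend to $1-(1-\pi)^{N_1-N_2}$. This limit can be any number in $(0,1)$.

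Let $\varphi_u(s)=ub^{-s}+(1-u)d^{-s}$. There is a $u_*\in(0,1)$ with $\varphi_{u_*}(1)=1=\varphi_{u_*}(0)$. By strict convexity in $s$ and continuity in $u$, we can fix $N\ge N_1+2$ and $n_0$ so that
$$\varphi_u(0.9)<1<\varphi_u(1.1)\qquad\text{for both }u=\mathbb P(\mathcal U)\text{ and }u=1-\mathbb P(\mathcal D). \tag{5}$$
Then $0<r<1$.

Below, $c$ and $C$ denote positive constants that are independent of $M$ and $\lambda$ and may change from line to line. Note that $M^2\le\beta\le CM^2$. We take $M$ large enough that $M^2\ge96N_1^2$ and $b\beta\ge\ell_0$.

### 5.2 The damping as a random walk

**Lemma 3.** *Suppose that*
$$x\ne0,\qquad\|v\|\le\|x\|/(2M). \tag{6}$$
*Then $\mathcal D$ causes a drop. If also $\lambda\le M^2/(48N_1^2)$, then $\mathcal U$ causes a boost.*

*Proof.* Since $\theta^\top g_{S_1}=2f_{S_1}>0$, we have $p\ne0$. Every $B_i$ dominates the matrix of a plain sample. On $\mathcal D$ this gives $B_{S_1}\preceq B_{S_2}$, so $\rho\ge1$ by (2).

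On $\mathcal U$, let the trigger belong to pair $j$. No other sample of $S_1$ involves $v_j$, so the $v_j$-component of $p$ has norm $M\|x\pm Mv_j\|/(N_1\lambda)$. Hence
$$G:=-g_{S_1}^\top p\ge\lambda\|p\|^2\ge\frac{M^2\|x\|^2}{4N_1^2\lambda}\ge12\|x\|^2 .$$
Since $S_1$ has no stiff sample, $\theta^\top B_{S_1}\theta\le(3+\frac94)\|x\|^2\le G/2$. By Cauchy-Schwarz,
$$G^2=(\theta^\top B_{S_1}p)^2\le\tfrac12G\,p^\top B_{S_1}p .$$
The actual reduction $G-\frac12p^\top B_{S_1}p$ is therefore nonpositive, and $\rho\le0$. ∎

Put $\ell^-=dM^2/(96N_1^2)$ and $\ell^+=b\beta$. Define two processes driven by the batches alone:
$$\underline\ell_{t+1}=\begin{cases}\min(\ell^-,b\underline\ell_t)&\text{on }\mathcal U,\\ d\underline\ell_t&\text{otherwise,}\end{cases}\qquad \overline\ell_{t+1}=\begin{cases}d\overline\ell_t&\text{on }\mathcal D,\\ \min(\ell^+,b\overline\ell_t)&\text{otherwise,}\end{cases}$$
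with $\underline\ell_0\le\ell^-$ and $\overline\ell_0\le\ell^+$. While (6) holds, each iteration preserves
$$\underline\ell_t\le\ell_t\le\overline\ell_t . \tag{7}$$
The upper bound follows from Lemmas 2 and 3. For the lower bound, either $\ell_t\ge\ell^-/d$, and then $\ell_{t+1}\ge\ell^-$, or $\lambda_t\le M^2/(48N_1^2)$, and Lemma 3 applies.

Both $\log(\ell^-/\underline\ell_t)$ and $\log(\ell^+/\overline\ell_t)$ obey Lindley's recursion $Y_{t+1}=\max(0,Y_t+\xi_t)$, with i.i.d. increments $\xi_t\in\{-\log b,\log(1/d)\}$. By (5), each walk has negative drift and satisfies $\mathbb Ee^{s\xi}=1$ for some $s\in(0.9,1.1)$.

We use three standard facts about this recursion [14, Chapters III and VI]:

- Its stationary law is that of $Y_\infty=\sup_{t\ge0}\sum_{j<t}\xi_j$.
- Started at $0$, it is stochastically dominated by $Y_\infty$.
- Time averages of bounded functions converge almost surely to their stationary means.

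Stop the martingale $\exp(s\sum_{j<t}\xi_j)$ when the sum first reaches $y>0$. The overshoot is at most $\log(1/d)$, so
$$d^se^{-sy}\le\mathbb P(Y_\infty\ge y)\le e^{-sy}.$$
Using $1/(1+\ell)\le\ell^{-0.9}$, we conclude that under the stationary laws
$$\mathbb E\frac1{1+\underline\ell}\le CM^{-1.8},\qquad\mathbb P(\overline\ell\le1)\ge cM^{-2.2}. \tag{8}$$

### 5.3 The averaged step

The following estimates are proved in Appendix A. Inequalities between $2\times2$ matrices or between vectors are entrywise.

**Lemma 4.** *For $1\le\lambda\le1+\ell^+$, the matrix $\Phi_\lambda$ is block diagonal with respect to $(x,v)$. Its $v$-block is symmetric positive semidefinite, and its $x$-block satisfies*
$$-\Phi^x_\lambda\ \ge\ \begin{pmatrix}-C/\lambda& cM^2/\lambda^2-CM/\lambda\\ c/M-C/\lambda&-CM^2/\lambda\end{pmatrix}.$$

Small damping makes the upper off-diagonal entry positive, and large damping makes the lower one positive. An average can have both properties. Suppose that
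$$\frac1T\sum_{t<T}\lambda_t^{-1}\le CM^{-1.8},\qquad\frac1T\sum_{t<T}\lambda_t^{-2}\ge cM^{-2.2}. \tag{9}$$
Then, for large $M$, Lemma 4 gives
$$-\frac1T\sum_{t<T}\Phi^x_{\lambda_t}\ \ge\ A:=\begin{pmatrix}-CM^{-1.8}&cM^{-0.2}\\ cM^{-1}&-CM^{0.2}\end{pmatrix}. \tag{10}$$
For $a=(1,M^{-0.6})^\top$,
$$a^\top A=\big(cM^{-1.6}-CM^{-1.8},\ \ cM^{-0.2}-CM^{-0.4}\big).$$
We take the constants in (9) to be $2C$ and $c/8$, with $C$ and $c$ from (8). We now fix $M$ so large that (10) holds and both entries of $a^\top A$ are positive.

### 5.4 Proof of Theorem 3

Let
$$\mathcal K=\{\theta\ne0:\ x\ge0,\ \|v\|\le a^\top x/(8M)\}.$$
Call a state $(\theta,\ell)$ *good* if $\theta\in\mathcal K$ and $\alpha\le\ell\le\ell^+$. The initial state is good for small $\alpha$.

Write $\theta_t=(x^{(t)},v^{(t)})$. The iteration is $\theta_{t+1}=(I-\alpha X_t)\theta_t$, where $X_t=RB_{S_1}$ satisfies $\|X_t\|\le\beta$ and $\mathbb E_tX_t=\Phi_{\lambda_t}$. We study a window of $T=\lfloor h/\alpha\rfloor$ iterations from a good state. Here $h\le1/(2\beta)$ is a small constant and $\alpha\le\min(h/2,\ell^-)$. Constants in $O(\cdot)$ may now depend on $M$, but not on $h$, $\alpha$ or the state.

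*The damping during a window.* Points of $\mathcal K$ satisfy $\|v\|\le\|x\|/(4M)$, and $\|\theta_t-\theta_0\|\le(e^{h\beta}-1)\|\theta_0\|$ for $t\le T$. For small $h$, (6) therefore holds throughout the window. So does (7), if we start from $\underline\ell_0=\alpha$ and $\overline\ell_0=\ell^+$.

The Lindley process for $\overline\ell$ starts at $0$. The one for $\underline\ell$ reaches $0$ in expected time $O(1+\log(1/\alpha))$, which is negligible compared with $T$ as $\alpha\to0$. From then on it agrees with the process started at $0$.

By (7), (8) and the facts in Section 5.2, both (9) and $\ell_T\ge\alpha$ hold with probability tending to $1$ as $\alpha\to0$. For the second part of (9), note that $\overline\ell_t\le1$ implies $\lambda_t^{-2}\ge1/4$.

The matrices $X_t-\Phi_{\lambda_t}$ are bounded martingale differences. By Chebyshev's inequality,
$$\Big\|\frac1T\sum_{t<T}(X_t-\Phi_{\lambda_t})\Big\|\le h$$
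also holds with probability tending to $1$. These estimates are uniform over good states. Thus all three events hold with probability at least $1-\varepsilon(\alpha)$, where $\varepsilon(\alpha)\to0$ for fixed $h$.

*The iterate after a window.* On these events, expanding the product gives
$$\theta_T=\Big(I-\alpha\sum_{t<T}\Phi_{\lambda_t}\Big)\theta_0+O(h^2)\|x^{(0)}\| .$$
By (10), Lemma 4 and $x^{(0)}\ge0$,
$$x^{(T)}\ge(I+\alpha TA)x^{(0)}-O(h^2)\|x^{(0)}\|\mathbf 1,\qquad\|v^{(T)}\|\le\|v^{(0)}\|+O(h^2)\|x^{(0)}\| .$$

We have $h/2\le\alpha T\le h$. For small $h$, every entry of $I+\alpha TA$ is therefore at least a positive constant times $h$, and so $x^{(T)}\ge0$. Since $a^\top A>0$, there is a $\nu>0$, independent of small $h$, with
$$a^\top x^{(T)}\ge(1+\nu h)\,a^\top x^{(0)} .$$
This gain is of order $h$, whereas $\|v\|$ grows by order $h^2$ at most. Hence $\theta_T\in\mathcal K$ for small $h$. Fix such an $h$. The window then ends in a good state.

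*Iterating.* With probability at least $(1-\varepsilon(\alpha))^k$, the first $k$ windows all succeed and $a^\top x$ grows by at least $(1+\nu h)^k$. Within any window, $\|\theta_t\|$ stays above $1-h\beta\ge\frac12$ times its starting value. Also, $f(\theta)$ is comparable to $\|\theta\|^2$, and on $\mathcal K$ this is comparable to $(a^\top x)^2$. This proves (ii). It also proves (i), once $\alpha$ is so small that $(1+\nu h)(1-\varepsilon(\alpha))\ge1$.

For (iii), use a rate $\alpha^{(k)}$ in window $k$. Choose these rates small and decreasing, with $\sum_k\alpha^{(k)}<\infty$ and $\sum_k\varepsilon(\alpha^{(k)})\le\eta$. A good state remains good when the rate decreases, so all windows succeed with probability at least $1-\eta$. Window $k$ contributes at least $h/2$ to $\sum\alpha_t$ and at most $h\alpha^{(k)}$ to $\sum\alpha_t^2$. ∎

### 5.5 Discussion of results

On consistent linear problems, the expected loss behaves as follows for small $\alpha$.

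| Batches | Fixed damping | LM damping |
|---|---|---|
| $N_2<N_1=N$ | converges | converges |
| $N_2=N_1$ | converges | converges |
| $N_2<N_1<N$ | converges | can diverge |

The first row is Theorem 1(a) with $\gamma=0$. The second is the familiar Kaczmarz case. There $X_t$ is symmetric and $B_{S_1}/(\beta+\Lambda)\preceq X_t\preceq I$, so $\mathbb E\|\theta_t-\theta^*\|^2$ contracts for $\alpha\le1$.

Each of these two rows has a Lyapunov function that works for all $\lambda$: the loss in the first, and the distance in the second. Lemma 1 combines the two with a weight proportional to $\lambda$. Theorem 3 shows that this dependence on $\lambda$ cannot be removed.

## 6 Summary and Future Research Directions

For linear least squares with fixed damping, reusing half of the gradient batch for curvature costs at most one eighth of the optimal loss, and we determined the exact cost for every overlap. The LM rule preserves this guarantee when it is slow compared with the learning rate. Otherwise it can make an exact solution unstable. This suggests shrinking $b-1$ whenever the learning rate is reduced.

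Our counterexample is a worst-case construction with a very large condition number, and we do not claim that the instability occurs in the experiments of [1]. Three questions remain open. The first is whether a constant learning rate can give almost sure divergence. The second is the largest ratio $\Lambda/\tau$ for which every damping rule is safe. The third is whether Theorem 1 has a counterpart for the cross-entropy loss.

## Appendix A: Proof of Lemma 4

Here the constants in $O(\cdot)$ are independent of $M$ and $\lambda$, and $1\le\lambda\le CM^2$.

**Block structure.** The reflection $v_j\mapsto-v_j$ exchanges two twins and fixes every other sample. It therefore commutes with $B$ and $W$, so both are block diagonal with respect to $(x,v_1,\dots,v_{n_0})$. The $v$-block of $B$ is $(2M^2/N)I$. Since $0\preceq W\preceq I/\lambda$, formula (4) shows that the $v$-block of $\Phi_\lambda$ is symmetric positive semidefinite.

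Indices $1$ and $2$ now refer to $x_1$ and $x_2$. The cross terms of the two stiff samples cancel, so
$$B_{11}\le C,\qquad B_{12}=1,\qquad cM^2\le B_{22}\le CM^2 .$$

**The $x$-block of $R$.** Let $\phi,\psi\in\{0,1/N_2\}$ be the weights of the first and second stiff samples in $S_2$. Suppose a pair of twins has weights $\omega_+$ and $\omega_-$ in $S_2$. After $v_j$ is eliminated by a Schur complement, this pair contributes to the $x$-block the identity times
$$\omega_++\omega_--\frac{(\omega_+-\omega_-)^2M^2}{(\omega_++\omega_-)M^2+\lambda}\ \in\ [0,\ \omega_++\omega_-].$$
These contributions sum to at most $1$. The $x$-block of $R$ is therefore the inverse of
$$\begin{pmatrix}\lambda+\sigma_1&1-2(\phi-\psi)M\\ 1-2(\phi-\psi)M&\Gamma+\sigma_2\end{pmatrix},\qquad\Gamma=\lambda+(\phi+4\psi)M^2,$$
where $2\le\sigma_1\le8$ and $1\le\sigma_2\le2$. Let $Z$ be the determinant of this matrix.

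**Diagonal entries.** All entries of $W$ are at most $1/\lambda$ in absolute value. Also, $R_{11}\ge1/(\lambda+8)$, so $1-\lambda W_{11}\le8/\lambda$. By (4),
$$\Phi_{11}\le C/\lambda,\qquad\Phi_{22}\le CM^2/\lambda .$$

**Off-diagonal entries.** With a positive probability that does not depend on $M$, we have $\phi=\psi=0$. In that case $R_{12}=-1/Z$ and $\lambda^2\le Z\le27\lambda^2$.

Otherwise $cM^2\le\Gamma\le CM^2$ and $Z=\lambda\Gamma+O(\Gamma)$. Moreover $Z\ge\lambda\Gamma$, because $(\Gamma+\sigma_2)/Z=R_{11}\le1/\lambda$. Hence $|\lambda R_{12}|\le C/M$, and
$$\lambda R_{12}=\frac{2(\phi-\psi)M}{\Gamma}+O(1/\lambda).$$
The last formula also holds when $\phi=\psi=0$.

The events $\phi>\psi$ and $\psi>\phi$ have the same probability $P>0$. Thus
$$\mathbb E\,\frac{\phi-\psi}\Gamma=\frac P{N_2}\left(\frac1{\lambda+M^2/N_2}-\frac1{\lambda+4M^2/N_2}\right)\ge\frac c{M^2}.$$
Taking expectations in the two cases, we obtain
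$$-W_{12}\ge\frac c{\lambda^2}-\frac C{\lambda M},\qquad\lambda W_{12}\ge\frac cM-\frac C\lambda .$$

Since $0<r<1$, formula (4) now gives
$$-\Phi_{12}=r\lambda W_{12}-(1-r)(W_{11}+W_{12}B_{22})\ge\frac{cM^2}{\lambda^2}-\frac{CM}\lambda,$$
$$-\Phi_{21}=r\lambda W_{12}-(1-r)(W_{12}B_{11}+W_{22})\ge\frac cM-\frac C\lambda .$$
These are the remaining entries in the lemma. ∎
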